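# Sharp bounds for regenerative MCMC with a fixed number of tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regenerative MCMC can stop after a prescribed number $r$ of tours, or at the first regeneration after a prescribed time. Łatuszyński, Miasojedow and Niemiro bounded the mean square error (MSE) of the second scheme. They asked for good bounds on the first that do not involve the mean tour length $m$. We study this question for chains with a one-step minorization, asymptotic variance at most $\sigma^2$, and tour length $\tau$ satisfying $\mathbb E\tau^2/m\le C$. Put $\mu=rm/C$. If $m\ge2$, $\mu\to\infty$ and $\mu m/C\to0$, the worst-case MSE of the usual ratio estimator $\hat\theta$ is asymptotic to $\frac{\sigma^2}{rm}(1+m^2\mu e^{-\mu})$. No estimator based on $r$ tours gains more than a factor $2+o(1)$, even if it knows the law of $\tau$. In this regime, for large $m$, a fixed number of tours reaches the CLT error only after about $2C\ln m$ expected steps. The sequential scheme needs only a large multiple of $C$. On the other hand, $m$ disappears if the error is weighted by the observed run length $T_r$. We prove that $\mathbb E[T_r^2(\hat\theta-\theta)^2/(T_r+2C)]\le\sigma^2$ for every $r$, with optimal constants.

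## 1 Introduction

Suppose that $\theta=\pi f$ is to be computed from a Markov chain with stationary distribution $\pi$. Splitting [3, 17] cuts the trajectory into i.i.d. tours. Write $\tau_k$ for the length of the $k$th tour, $\Xi_k(f)$ for the sum of $f$ along it, and $T_r=\tau_1+\dots+\tau_r$. The classical regenerative estimator [11, 16] fixes $r$ and returns

$$\hat\theta_r^{\rm reg}=\frac1{T_r}\sum_{k=1}^r\Xi_k(f).\tag{1}$$

Since $r$ is known in advance, the tours can be generated in parallel, as in [5]. With $m=\mathbb E\tau_1$ and asymptotic variance $\sigma_{\rm as}^2$, the Central Limit Theorem (CLT) suggests an MSE of $\sigma_{\rm as}^2/(rm)$.

Łatuszyński, Miasojedow and Niemiro [14] fix $n$ instead and evaluate (1) at $R(n)=\min\{r:T_r>n\}$. With $C_0=\mathbb E\tau_1^2/m$, their Theorem 3.3 gives

$$\mathbb E(\hat\theta_n^{\text{reg-seq}}-\theta)^2\le\frac{\sigma_{\rm as}^2}{n}\Big(1+\frac{C_0}{n}\Big),\qquad \mathbb E T_{R(n)}\le n+C_0.\tag{2}$$

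To use (2), one needs only upper bounds $\sigma_{\rm as}^2\le\sigma^2$ and $C_0\le C$. Their bound for (1) also requires a lower bound on $m$, and a good one is seldom available. In Section 3.1 of [14] they pose the removal of $m$ as an open problem.

We show that the answer depends on what replaces $n$ in (2). There are three natural candidates.

* **The expected length $rm$.** No analogue of (2) holds, for any estimator. Put $\mu=rm/C$. For $m\ge2$, large $\mu$ and small $\mu m/C$, the best worst-case MSE exceeds the CLT value by a factor of order $1+m^2\mu e^{-\mu}$. At fixed $\mu$ this is unbounded in $m$ (Theorems 3.1 and 3.4).
* **The observed length $T_r$.** A weighted analogue of (2) holds for every $r$, with $2C_0$ in place of $C_0$. The constant 2 is optimal (Theorem 4.1). This gives confidence intervals that do not involve $m$.
* **The number of tours $r$.** The MSE is at most $\frac{\sigma^2}{r}(1+\frac{2C}{r})$. For integer $C\ge2$, no estimator improves on this uniformly by more than a factor 11 (Theorem 4.3).

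The comparison of the two schemes in [14] concerns upper bounds. The lower bounds here show that the advantage of sequential stopping is real.

Several nonasymptotic results have appeared since [14]. Fixed length averages are treated in [15]. Jerison [12] obtains a data-dependent confidence band for a distribution function from a fixed number of tours, given an exponential tail bound on their length. Banerjee and Alquier [4] prove self-normalized Bernstein inequalities for bounded functions at a fixed time horizon, with a minimax lower bound of order $\sqrt{m/n}$.

Estimator (1) also has the form of self-normalized importance sampling. The MSE bounds for that method in [1, 8] assume bounded $f$ or additional moments. The confidence bounds in [13] combine Chebyshev's inequality with an exponential lower tail for the denominator, for bounded rewards. Our upper bounds use only the two second moments that define $\sigma_{\rm as}^2$ and $C_0$. Our lower bounds use the event that the sample misses all long tours. Chatterjee and Diaconis [6] use the analogous event to establish a different cutoff for importance sampling.

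Section 2 fixes the setting and introduces the examples. Section 3 contains the bounds in terms of $rm$, and Section 4 the bounds without $m$. Section 5 treats confidence intervals and compares simulation costs. Three standard facts are collected in the Appendix.

## 2 Regenerative Simulation

Let $P$ be a $\pi$-irreducible kernel on a Polish space, with $\pi P=\pi$.

**Assumption 2.1.** There are a set $J$ with $\pi(J)>0$, a number $\beta>0$ and a probability measure $\nu$ such that $P(x,\cdot)\ge\beta\nu(\cdot)$ for $x\in J$. The split chain starts from $\nu$, its regeneration times are observed, and $\mathbb E\tau_1^2$ and $\mathbb E\Xi_1(f)^2$ are finite.

Put $d_k=\Xi_k(f)-\theta\tau_k$ and $S_r=d_1+\dots+d_r$. As recalled in [14, Sections 2 and 3], the pairs $(d_k,\tau_k)$ are i.i.d., and

$$\mathbb Ed_1=0,\qquad D:=\mathbb Ed_1^2=m\sigma_{\rm as}^2,\qquad \hat\theta_r^{\rm reg}-\theta=S_r/T_r.$$

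We write $(d,\tau)$ for a generic pair and $\varphi(s)=\mathbb Ee^{-s\tau}$. Note that $1\le m\le C_0$.

Let $\mathcal P(\sigma^2,C)$ be the class of chains and functions satisfying Assumption 2.1 with $\sigma_{\rm as}^2\le\sigma^2$ and $C_0\le C$. Let $\mathcal P(\sigma^2,C,m)$ be the subclass with mean tour length $m$.

An *estimator based on $r$ tours* is any measurable, possibly randomized, function of the first $r$ tours. It may depend on $f$ and on the parameters of the class. It has no other access to the kernel.

**Example 2.2.** Fix an integer $L\ge1$ and $0<p<1$. Let $(I_n)$ be the chain on $\{0,\dots,L\}$ which moves from $i\ge1$ to $i-1$. From $0$ it jumps to $L$ with probability $p$, and otherwise stays at $0$. Let $X_n=(I_n,Y_n)$, where $Y_n$ is real and is drawn afresh from a law depending only on $I_n$. Take $f(i,y)=y$, $J=\{0\}\times\mathbb R$ and $\beta=1$.

A tour has length $L+1$ with probability $p$, and length 1 otherwise. Hence

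$$m=1+pL,\qquad C_0\le L+1.$$

The number $N$ of long tours among the first $r$ is binomial. Put $\lambda=rp$ and $Z=N-\lambda$, so that $T_r=rm+LZ$. We use two versions of the chain.

(a) $Y_n=h\,\mathbb I(I_n\ne0)$ for a constant $h$. Then $\theta=hpL/m$ and $d=h(\tau-m)/m$. Therefore

$$\sigma_{\rm as}^2=\frac{1-p}{pm}\,\theta^2,\qquad S_r^2=\frac{\sigma_{\rm as}^2\,mZ^2}{p(1-p)}.\tag{3}$$

(b) $Y_n\sim\mathcal N(\theta,\sigma^2)$, whatever the value of $I_n$. Then $\sigma_{\rm as}^2=\sigma^2$.

## 3 General results for a fixed number of tours

Throughout this section $\mu=rm/C$.

### 3.1 Results for arbitrary estimators

**Theorem 3.1.** *Let $m\ge2$, $\mu\ge4$ and $\eta:=\mu m/C\le1$. Take suprema over $\mathcal P(\sigma^2,C,m)$. Every estimator $\hat\theta$ based on $r$ tours satisfies*

$$\text{(i)}\quad \sup\mathbb E(\hat\theta-\theta)^2\ge\frac{\sigma^2}{rm}\max\big\{1,\ (1-\eta)m^2\mu e^{-\mu}\big\},$$

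$$\text{(ii)}\quad \sup\mathbb P(|\hat\theta-\theta|>\varepsilon)\ge(1-\eta)\Big(1-\frac{\varepsilon\sqrt{2C}}{\sigma m}\Big)e^{-\mu}\qquad(\varepsilon>0).$$

*For the ratio estimator,*

$$\text{(iii)}\quad \sup\mathbb E(\hat\theta_r^{\rm reg}-\theta)^2\ge\frac{\sigma^2}{rm}\Big(1-\frac8\mu+(1-\eta)m^2\mu e^{-\mu}\Big).$$

*These bounds already hold on a subclass in which the state space, $f$ and the law of $\tau$ are fixed.*

*Proof.* In Example 2.2 take $L=\lfloor C\rfloor-1$ and $p=(m-1)/L$. Since $C/m\ge\mu\ge4$, we have $C(1-1/m)\le L\le C$. It follows that

$$\frac{m}{2C}\le p\le\frac mC,\qquad 2\le\frac\mu2\le\lambda\le\mu,\qquad rp^2\le\eta.$$

The inequality $(1-p)e^p\ge1-p^2$ gives $(1-p)^r\ge(1-\eta)e^{-\lambda}$. Both $e^{-x}$ and $xe^{-x}$ decrease for $x\ge1$, so

$$(1-p)^r\ge(1-\eta)e^{-\mu},\qquad \lambda(1-p)^r\ge(1-\eta)\mu e^{-\mu}.\tag{4}$$

Put $\theta_1^2=\sigma^2pm/(1-p)$. By (3), version (a) belongs to the class whenever $|\theta|\le\theta_1$. On the event $N=0$, all observed states equal $(0,0)$, whatever $\theta$ is. Averaging over $\theta=\pm\theta_1$ gives

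$$\sup\mathbb E(\hat\theta-\theta)^2\ge\theta_1^2(1-p)^r=\sigma^2pm(1-p)^{r-1}.\tag{5}$$

Together with (4), this yields the second term in (i).

For the first term, use version (b) with the prior $\theta\sim\mathcal N(0,\sigma^2/b)$. Given the tour lengths, the data are $T_r$ i.i.d. normal variables. The Bayes risk is therefore $\sigma^2\mathbb E(T_r+b)^{-1}\ge\sigma^2/(rm+b)$. Let $b\to0$.

For (ii), return to version (a) and take $\theta$ uniform on $[-\theta_1,\theta_1]$. Given $N=0$, the estimate falls within $\varepsilon$ of $\theta$ with probability at most $\varepsilon/\theta_1$. Now use (4) and $\theta_1\ge\sigma m/\sqrt{2C}$.

For (iii), take $\theta=\theta_1$ and put $W=T_r/(rm)-1=(1-1/m)Z/\lambda$. By (3),

$$\frac{rm}{\sigma^2}(\hat\theta_r^{\rm reg}-\theta)^2=\frac{Z^2}{\lambda(1-p)}\,(1+W)^{-2}.$$

Always $(1+W)^{-2}\ge1-2W$. On $N=0$ the left side equals $m^2$ and the right side is at most 3. Since $\mathbb EZ^2=\lambda(1-p)$ and $\mathbb EZ^3=\lambda(1-p)(1-2p)$, we obtain

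$$\frac{rm}{\sigma^2}\,\mathbb E(\hat\theta_r^{\rm reg}-\theta)^2\ge1-\frac2\lambda+(m^2-3)\lambda(1-p)^r.$$

Finally, $3\lambda(1-p)^r\le3\lambda e^{-\lambda}\le2/\lambda$ and $4/\lambda\le8/\mu$. Apply (4). ∎

**Remark 3.2.** A similar obstruction occurs for reversible chains. Replace $(I_n)$ in version (a) by the two-state chain with transition probabilities $p$ from 0 to 1 and $q$ from 1 to 0. Then $m=1+p/q$, $C_0\le1+2/q$ and $\theta^2/\sigma_{\rm as}^2=pm/(2-p-q)$. Under the assumptions of Theorem 3.1, choose $q=2/(C-1)$ and $p=(m-1)q$. Then $\mu\le rp\le2\mu$ and $rp^2\le4\eta$. The argument for (5) gives the lower bound $\frac{\sigma^2}{rm}(1-4\eta)m^2\mu e^{-2\mu}$ for every estimator.

**Remark 3.3.** Part (ii) exposes a slip in the arXiv version of [14, Theorem 3.1]. With $\sigma_\tau^2=\operatorname{Var}\tau/m$, the second term there is printed as $\sigma_\tau^2/(rm^2\delta^2)$, whereas Chebyshev's inequality gives $\sigma_\tau^2/(rm\delta^2)$. The printed statement fails. Take $C=m^2$, $r=4m$, $\varepsilon^2=\sigma^2/m$ and $\delta=1/2$, with integer $m\to\infty$. The printed bound is at most $2/m$, while the bound in (ii) tends to $e^{-4}$. The slip does not affect (2).

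### 3.2 Results for $\hat\theta_r^{\rm reg}$

The next theorem matches these lower bounds.

**Theorem 3.4.** *There is an absolute constant $c$ such that, if $\mu\ge4$, every member of $\mathcal P(\sigma^2,C,m)$ satisfies*

$$\text{(i)}\quad \mathbb E(\hat\theta_r^{\rm reg}-\theta)^2\le\Big(1+\frac c\mu\Big)\frac{\sigma^2}{rm}\big(1+m^2\mu e^{-\mu}\big),$$

$$\text{(ii)}\quad \mathbb P(|\hat\theta_r^{\rm reg}-\theta|>\varepsilon)\le\Big(1+\frac c\mu\Big)\Big(\frac{\sigma^2}{rm\varepsilon^2}+e^{-\mu}\Big)\qquad(\varepsilon>0).$$

Theorems 3.1 and 3.4 together locate the run length at which the CLT value of the MSE becomes valid uniformly over the class.

**Corollary 3.5.** *Let $m\to\infty$ and $C/(m\ln m)\to\infty$. Suppose that, for a fixed real $t$,*

$$rm=C\,\big(2\ln m+\ln\ln m+t+o(1)\big).$$

*Then the worst-case MSE of $\hat\theta_r^{\rm reg}$ over $\mathcal P(\sigma^2,C,m)$, divided by $\sigma^2/(rm)$, tends to $1+2e^{-t}$. For any estimators based on $r$ tours, the lower limit of this ratio is at least $\max\{1,2e^{-t}\}$.*

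Indeed, here $\eta\to0$ and $m^2\mu e^{-\mu}\to2e^{-t}$. By contrast, the sequential scheme with $n=rm$ has ratio at most $1+1/\mu$ and expected cost at most $rm(1+1/\mu)$, whatever the value of $m$.

*Proof of Theorem 3.4.* Assume $D>0$, since otherwise the error vanishes. All implied constants below are absolute. Note that $r\ge\mu\ge4$. Put

$$F(s)=\frac{\mathbb E[S_r^2e^{-sT_r}]}{rD}.$$

Since $\mathbb Ed=0$, formula (A1) and the Cauchy–Schwarz inequality give

$$F(s)\le\varphi(s)^{r-1}+(r-1)\varphi(s)^{r-2}\operatorname{Var}(e^{-s\tau}).\tag{6}$$

We bound the variance in two ways.

*Small arguments.* We have $\operatorname{Var}(e^{-s\tau})\le\mathbb E(1-e^{-s\tau})^2\le s^2mC$. By (A2) and $m\le C$,

$$F(y/C)\le(1+\mu y^2)e^{-A(y)},\qquad A(y):=(\mu-2)(1-e^{-y}).$$

For $y\le1$ we have $\mu y/4\le A(y)\le\mu y$ and $\mu y-A(y)\le\mu y^2/2+2y$. The mean value theorem then gives

$$F(y/C)\le e^{-\mu y}+\big(\tfrac32\mu y^2+2y\big)e^{-\mu y/4}.$$

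For $1\le y\le\mu$ we have $F(y/C)\le(1+\mu^3)e^{-\mu/4}$. Hence, with $s_0=\mu/C$,

$$(rm)^2\int_0^{s_0}sF(s)\,ds=\mu^2\int_0^\mu yF(y/C)\,dy\le1+O(1/\mu).\tag{7}$$

*The argument $s_0$.* Since $0\le e^{-s\tau}\le1$, its variance is at most $\varphi(1-\varphi)$. Thus (6) gives $F\le\varphi^{r-1}\big(1+(r-1)(1-\varphi)\big)$, and this expression increases with $\varphi$. By (A2), $\varphi(s_0)\le1-x$, where $rx=\mu(1-e^{-\mu})\ge2$. By (A3),

$$F(s_0)\le(1+rx)e^{-rx}\le(1+O(1/\mu))\,\mu e^{-\mu}.\tag{8}$$

*Combining the two.* Use the identity

$$T^{-2}=\int_0^{s_0}se^{-sT}ds+e^{-s_0T}\big(T^{-2}+s_0T^{-1}\big).$$

For any $z>0$, it gives

$$\frac{rm}{\sigma_{\rm as}^2}\,\mathbb E\Big[\frac{S_r^2}{T_r^2}\,\mathbb I\Big(T_r\ge\frac{rm}z\Big)\Big]\le(rm)^2\int_0^{s_0}sF(s)\,ds+(z^2+\mu^2z)F(s_0).$$

By (7), (8) and $\mu^2z\le z^2/\mu+\mu^5$, the right side is at most

$$(1+O(1/\mu))\,(1+z^2\mu e^{-\mu}).\tag{9}$$

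Since $T_r\ge r$, the choice $z=m$ proves (i).

For (ii), take $z=\mu^3$, so that (9) is $1+O(1/\mu)$. Apply Markov's inequality on the event $T_r\ge rm/\mu^3$. By (A2), its complement has probability at most

$$e^{s_0rm/\mu^3}\varphi(s_0)^r\le\exp\{1/\mu-\mu(1-e^{-\mu})\}=(1+O(1/\mu))e^{-\mu}.\qquad∎$$

## 4 Bounds without the mean tour length

### 4.1 The observed length

The term $m^2\mu e^{-\mu}$ comes from runs that are much shorter than expected. The user can see when such a run has occurred. This suggests weighting the error by the length of the run.

**Theorem 4.1.** *Under Assumption 2.1, for every $r\ge1$,*

$$\mathbb E\Big[\frac{T_r^2}{T_r+2C_0}\,(\hat\theta_r^{\rm reg}-\theta)^2\Big]\le\sigma_{\rm as}^2.\tag{10}$$

*For every $0\le a<2$, the inequality with $aC_0$ in place of $2C_0$ fails for some finite chain and some $r$. The right side cannot be multiplied by a constant smaller than 1.*

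**Corollary 4.2.** *For every member of $\mathcal P(\sigma^2,C)$, every $r\ge1$ and every $0<\alpha<1$,*

$$\mathbb P\Bigg(|\hat\theta_r^{\rm reg}-\theta|>\sqrt{\frac{\sigma^2}{\alpha T_r}\Big(1+\frac{2C}{T_r}\Big)}\Bigg)\le\alpha,\tag{11}$$

$$\mathbb E(\hat\theta_r^{\rm reg}-\theta)^2\le\frac{\sigma^2}{r}\Big(1+\frac{2C}r\Big).\tag{12}$$

The first bound is Markov's inequality. The second holds because $T_r\ge r$ and $t^2/(t+2C)$ increases in $t$.

*Proof of (10).* The left side equals

$$\mathbb E\frac{S_r^2}{T_r+2C_0}=\int_0^\infty e^{-2C_0s}\,\mathbb E[S_r^2e^{-sT_r}]\,ds.$$

We change variables to $x=1-\varphi(s)$, which increases from 0 to 1. A dot denotes $d/dx$. Regard the following as functions of $x$:

$$q=\mathbb E[\tau e^{-s\tau}],\qquad u=\mathbb E[d(1-e^{-s\tau})],\qquad v=\mathbb E[d^2(1-e^{-s\tau})].$$

Then $dx=q\,ds$, $q(0)=m$ and $u(0)=v(0)=0$. Moreover

$$-\dot q=\frac{\mathbb E[\tau^2e^{-s\tau}]}{\mathbb E[\tau e^{-s\tau}]}.$$

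This ratio starts at $C_0$ and is nonincreasing, because its derivative in $s$ is minus a variance. So $\dot q$ is negative, bounded and nondecreasing.

Apply the Cauchy–Schwarz inequality to $q\dot u=\mathbb E[d\tau e^{-s\tau}]$ in two ways:

$$(q\dot u)^2\le\mathbb E[d^2\tau e^{-s\tau}]\,\mathbb E[\tau e^{-s\tau}]=q^2\dot v,\qquad (q\dot u)^2\le D\,\mathbb E[\tau^2e^{-2s\tau}]\le-Dq\dot q.$$

Thus

$$\dot u^2\le\dot v,\qquad q\dot u^2\le-D\dot q.\tag{13}$$

Put $w(x)=\int_0^x\dot u^2$. Then $w\le v\le D$ by (13), and $u^2\le xw$ by Cauchy–Schwarz. Let $g(x)=rx(1-x)^{r-1}$. Since $\mathbb E[de^{-s\tau}]=-u$, formula (A1) gives

$$\begin{aligned}\mathbb E[S_r^2e^{-sT_r}]&=r(1-x)^{r-1}(D-v)+r(r-1)(1-x)^{r-2}u^2\\&\le rD(1-x)^{r-1}-w\dot g.\end{aligned}$$

By (A2), $e^{-2C_0s}\le q^2/m^2$. The expectation above is nonnegative, so

$$\mathbb E\frac{S_r^2}{T_r+2C_0}\le\frac1{m^2}\int_0^1q\,\big[rD(1-x)^{r-1}-w\dot g\big]\,dx.\tag{14}$$

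We integrate both terms by parts. For the first,

$$\int_0^1q\,r(1-x)^{r-1}dx=m+\int_0^1(1-x)^r\dot q\,dx.$$

For the second, $qwg$ is nonnegative and vanishes at 0. Using $\dot q\le0$ and then (13),

$$-\int_0^1qw\dot g\,dx\le\int_0^1g\,(\dot qw+q\dot u^2)\,dx\le-D\int_0^1g\dot q\,dx.$$

Consequently the right side of (14) is at most

$$\frac D{m^2}\Big(m+\int_0^1k(x)\dot q(x)\,dx\Big),\qquad k(x):=(1-x)^{r-1}\big(1-(r+1)x\big).$$

The function $k$ is the derivative of $x(1-x)^r$, so it integrates to zero. It is positive before $x_0=1/(r+1)$ and negative after. Since $\dot q$ is nondecreasing,

$$\int_0^1k\dot q\,dx=\int_0^1k\,\big(\dot q-\dot q(x_0)\big)\,dx\le0.$$

The bound is therefore $D/m=\sigma_{\rm as}^2$. ∎

*Proof of optimality.* For a fixed chain, the CLT and Fatou's lemma show that the lower limit of the left side of (10), as $r\to\infty$, is at least $\sigma_{\rm as}^2$. So the constant on the right cannot be reduced.

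Now let $0<a<2$; the case $a=0$ follows by monotonicity. Consider Example 2.2(a) with $h=1$. By (3), $T_r=r+LN$ and $C_0\le L+1$,

$$\frac{S_r^2}{\sigma_{\rm as}^2(T_r+aC_0)}\ge\frac{mZ^2}{\lambda+(m-1)N+a(m-1+p)}\ge\frac{Z^2}{N+a+\lambda/m}.$$

Fix $\lambda$, take $p=\lambda/r$ and $L=r^2$, and let $r\to\infty$. Then $m\to\infty$ and $N$ converges in law to a Poisson variable $M$ with mean $\lambda$. By Fatou's lemma, it suffices to show that $\mathbb E[(M-\lambda)^2/(M+a)]>1$ for some $\lambda$.

We have $\mathbb E(M+2)^{-1}=(\lambda-1+e^{-\lambda})/\lambda^2$. Hence

$$\mathbb E\frac{(M-\lambda)^2}{M+2}=(\lambda+2)^2\,\mathbb E\frac1{M+2}-(\lambda+2)\ge1-\frac4{\lambda^2}.$$

Also $(M+a)^{-1}\ge(M+2)^{-1}+(2-a)(M+2)^{-2}$. Applying the CLT and Fatou's lemma to the last term, we get, as $\lambda\to\infty$,

$$\mathbb E\frac{(M-\lambda)^2}{M+a}\ge1-\frac4{\lambda^2}+\frac{2-a-o(1)}\lambda.$$

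This exceeds 1 for large $\lambda$. ∎

### 4.2 The number of tours

Bound (12) treats every tour as if it had length 1. Up to a constant factor, this cannot be avoided when $m$ is unknown.

**Theorem 4.3.** *Let $C\ge2$ and $r\ge1$ be integers. Every estimator based on $r$ tours satisfies*

$$\sup_{\mathcal P(\sigma^2,C)}\mathbb E(\hat\theta-\theta)^2\ge\frac1{11}\cdot\frac{\sigma^2}r\Big(1+\frac{2C}r\Big).$$

*Proof.* The argument for (5) applies to Example 2.2(a) with any $p$ and $L$. Take $L=C-1$ and $p=1/(r+1)$. Then

$$p(1-p)^{r-1}\ge\frac1{er},\qquad m=\frac{r+C}{r+1}\ge\frac14\Big(1+\frac{2C}r\Big),$$

and $4e<11$. ∎

## 5 Confidence intervals and comparison of schemes

### 5.1 The median trick

Interval (11) can be computed from $T_r$, $\sigma^2$ and $C$ alone. Under a geometric drift condition, explicit values of $\sigma^2$ and $C$ follow from [15, Theorem 4.2 and Proposition 4.5]. The constant called $C_0(P)$ there is half of our $C_0$.

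To raise the confidence level, form $l$ independent intervals (11), with $l$ odd and $\alpha<1/2$. Take the median of the left endpoints and the median of the right endpoints. The resulting interval covers $\theta$ whenever a majority of the original intervals do. By the binomial bound recalled in [14, Section 4], it fails with probability at most $\frac12[4\alpha(1-\alpha)]^{l/2}$. Thus the median trick applies to a fixed number of tours without any knowledge of $m$.

### 5.2 Simulation cost

Suppose that we require MSE at most $\varepsilon^2$ throughout $\mathcal P(\sigma^2,C)$, with integer $C\ge2$. Put

$$n=\frac{\sigma^2}{\varepsilon^2}+\frac{\sigma\sqrt C}{\varepsilon}.$$

By (2), the sequential scheme achieves this at expected cost at most $n+C$. By Theorem 4.3, any estimator with a fixed number of tours needs $r\ge n/14$. The class contains chains with $m$ arbitrarily close to $C$, so its worst-case expected cost is at least $nC/14$. Fixing the number of tours turns the sum $n+C$ into a product.

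### 5.3 Remarks on other schemes

The proofs of (10) and Theorem 3.4(ii) use only that the pairs $(d_k,\tau_k)$ are i.i.d. with $\tau>0$, $\mathbb Ed=0$ and finite second moments. They therefore apply to self-normalized importance sampling. There $\tau$ is the (positive) weight and $d=\tau(f-\theta)$. The parameter $r\,(\mathbb E\tau)^2/\mathbb E\tau^2$, which plays the role of $\mu$, is the usual effective sample size.

Two gaps remain. In the critical window of Corollary 3.5, the minimax risk over all estimators is determined only within a factor 2. Also, Theorem 3.1 requires $C\ge\mu m$, and it makes no claim about subclasses such as Doeblin chains, for which $C_0<2m$.

## Appendix

Expanding the square and using independence gives, for $s\ge0$,

$$\mathbb E[S_r^2e^{-sT_r}]=r\varphi(s)^{r-1}\,\mathbb E[d^2e^{-s\tau}]+r(r-1)\varphi(s)^{r-2}\big(\mathbb E[de^{-s\tau}]\big)^2.\tag{A1}$$

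Expressing negative moments as integrals of Laplace transforms is a classical device; see [7].

The size-biased law of $\tau$ has mean $C_0$. For any $C\ge C_0$, Jensen's inequality for that law, followed by integration in $s$, gives

$$\mathbb E[\tau e^{-s\tau}]\ge me^{-sC},\qquad 1-\varphi(s)\ge\frac mC\,(1-e^{-sC}).\tag{A2}$$

The second inequality is the known two-moment bound for a Laplace transform; see [9].

Finally, if $0<x<1$ and $rx\ge2$, then

$$(1-x)^{r-1}\le e^{-rx}.\tag{A3}$$

Indeed, $-\ln(1-x)\ge2x/(2-x)$, and $2(r-1)\ge r(2-x)$. Its use in (8) is a case of the binomial–Poisson comparisons of [2], which go back to [10].
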